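\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amsthm,amssymb,hyperref}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title[Lower Bounds for Hitting Affine Families of Polyhedra]{Hitting Affine Families of Convex Polyhedra: Lower Bounds under ETH, with Applications to Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a family of polyhedra in $\RR^d$ whose inequalities depend affinely on a parameter ranging over a polyhedron $\Omega\subseteq\RR^p$, itself given by inequalities. Cardinal, Goaoc and Wajsbrot showed that for fixed $k$, $d$ and $p$, quantifier elimination decides in time $N^{O(kdp)}$ whether $k$ points hit the whole family, where $N$ is the input size. We prove that under the Exponential Time Hypothesis (ETH), this exponent is optimal up to an absolute constant factor for all $k,d,p\ge2$. More generally, for the $k$-adaptability problem of robust optimization with $\ell$ first-stage and $\delta$ second-stage variables, and $k,\delta,p\ge 2$, the optimal exponent under ETH is $\Theta((\ell+k\delta)p)$. It becomes $\Theta((\ell+k\delta)\min(k,p))$ if only the right-hand sides are uncertain, or if $\Omega$ is given by its vertices. Our reductions also show that the hitting problem is W[1]-hard in each of $k$, $d$ and $p$ when the other two equal~$2$.
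\end{abstract}

\maketitle

\section{Introduction}

This paper determines, assuming ETH and up to a constant factor, the exponent of the polynomial time needed to hit a continuous family of convex polyhedra in fixed dimension. We first show that the number of points, the ambient dimension and the number of parameters must all be \emph{multiplied} in that exponent. We then identify two natural restrictions under which the exponent is smaller, and determine it there too. All of this extends to the finite adaptability problem of robust optimization.

\subsection{Hitting affine families of polyhedra}

Let $\Omega\subseteq\RR^p$ be a polyhedron, and let $A(\omega)\in\RR^{m\times d}$ and $b(\omega)\in\RR^m$ depend affinely on $\omega$. Following Cardinal, Goaoc and Wajsbrot~\cite{CGW}, we call the collection of sets
\[ P(\omega)=\{x\in\RR^d\colon A(\omega)x\le b(\omega)\},\qquad \omega\in\Omega, \]
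an \emph{affine family of polyhedra}. The \emph{hitting problem} is the following.
\begin{quote}
\textit{Are there $k$ points of $\RR^d$ such that every $P(\omega)$ contains one of them?}
\end{quote}
It is solvable in polynomial time when $k$, $d$ and $p$ are fixed. Whether it is fixed-parameter tractable with respect to the dimensions is left open in~\cite[\S5]{CGW}.

\subsection{Context: robust optimization and finite adaptability}

In the \emph{$k$-adaptability problem} of Bertsimas and Caramanis~\cite{BC}, a planner commits to a decision $x_f$ and prepares $k$ contingency plans $x_s^1,\dots,x_s^k$. One of the plans is carried out once the scenario $\omega$ is known. The decision version asks whether
\begin{equation}\label{eq:fa}
\exists x_f\in\RR^\ell\ \ \exists x_s^1,\dots,x_s^k\in\RR^\delta\ \ \forall\omega\in\Omega\ \ \exists i\in[k]\colon\quad A_f(\omega)x_f+A_s(\omega)x_s^i\le b(\omega),
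\end{equation}
where $A_f$, $A_s$ and $b$ are affine maps with $m$ rows and $[k]=\{1,\dots,k\}$. A bound on the cost, if there is one, is one of the rows. The hitting problem is the case $\ell=0$, $\delta=d$. We speak of \emph{right-hand-side uncertainty} when $A_f$ and $A_s$ are constant. Throughout the paper,
\[ D=\ell+k\delta \]
is the total number of decision variables.

Inputs are rational and have bit size $N$. Unless we say otherwise, $\Omega$ is given by linear inequalities. For fixed $k,\ell,\delta,p$, the \emph{exponent} of the problem is the infimum of the reals $\gamma\ge1$ for which some deterministic algorithm solves it in time $O(N^\gamma)$. Both the algorithm and the hidden constant may depend on $k,\ell,\delta,p$.

\subsection{Our results}

\noindent\emph{The general problem.} Applying~\cite[Theorem~14.14]{BPR} to the sentence~\eqref{eq:fa} decides it with $O(N^{(D+1)(p+1)})$ arithmetic operations on integers of $O(N)$ bits~\cite[Appendix~D]{CGW}. The exponent is therefore $O(Dp)$. Our main result is the matching lower bound.

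\begin{theorem}\label{thm:main}
Assume ETH. There is an absolute constant $c>0$ such that for all $k,\delta,p\ge2$ and $\ell\ge0$, the exponent of Problem~\eqref{eq:fa} is at least $c(\ell+k\delta)p$. In particular, the hitting problem has exponent $\Theta(kdp)$ for all $k,d,p\ge 2$. The lower bound holds even if $\Omega$ and all the polyhedra $P(\omega)$ are bounded.
\end{theorem}

\noindent The theorem applies to each choice of the parameters separately, so it also covers the unbalanced regimes, such as two points in the plane with many parameters. At those extremes our reductions give the following.

\begin{corollary}\label{cor:w1}
Set any two of $k$, $d$, $p$ equal to $2$ and let the third be part of the input. The hitting problem is then NP-hard, and W[1]-hard with respect to the third quantity.
\end{corollary}

\noindent Hence the question of~\cite{CGW} has a negative answer unless $\mathrm{FPT}=\mathrm{W}[1]$.

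\medskip
\noindent\emph{Restricted inputs.} The proof of Theorem~\ref{thm:main} for $p$ much larger than $k$ uses uncertain left-hand sides and a polytope $\Omega$ with far more vertices than facets. Both features are necessary.

\begin{theorem}\label{thm:restricted}
There are absolute constants $c,C>0$ such that the following holds for all $k,\delta,p\ge2$ and $\ell\ge0$. Consider Problem~\eqref{eq:fa} with right-hand-side uncertainty, or with $\Omega$ a polytope given by its vertices, or with both. In each case the exponent is at most $C(\ell+k\delta)\min(k,p)$ and, assuming ETH, at least $c(\ell+k\delta)\min(k,p)$.
\end{theorem}

\noindent For instance, deciding whether two points hit an affine family of convex polygons is NP-hard when $p$ is unbounded. With right-hand-side uncertainty it takes polynomial time (Proposition~\ref{prop:nerve}).

\medskip
\noindent\emph{Method.} Hardness in each parameter separately would only suggest an exponent of order $k+d+p$. To obtain the product, we make a constant fraction of the $D$ coordinates each store about $p$ variables of a constraint satisfaction problem, as the digits of one large integer. The difficulty is that~\eqref{eq:fa} is a very restricted sentence: it has a single disjunction, of $k$ copies of one convex condition. Section~\ref{s:rules} shows that giving up one dimension in $\RR^\delta$ and one in $\RR^p$ buys arbitrarily many disjunctions, in which the $k$ plans play different roles. Sections~\ref{s:rhs} and~\ref{s:lhs} use these disjunctions to force integrality and to read digits. Section~\ref{s:upper} proves the upper bounds.

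\subsection{Background and related works}

\subsubsection{Complexity of finite adaptability}
Bertsimas and Caramanis~\cite{BC} proved that $2$-adaptability is NP-hard when $\delta$ and $p$ are both unbounded. Further hardness results in unbounded dimension are due to Hanasusanto, Kuhn and Wiesemann~\cite{HKW} and to Poss, Kurtz, Goerigk and Henke~\cite{PKGH}. On the positive side, the problem is polynomial when only the objective is uncertain~\cite{SGW}. With right-hand-side uncertainty, Kedad-Sidhoum, Medvedev and Meunier~\cite{KMM} showed that it is polynomial when $k\le3$ and $\Omega$ has a bounded number of vertices, and when $\Omega$ is an interval. The closest work is~\cite{CGW}. Besides the general upper bound, it gives a quadratic algorithm for hitting one-parameter families of polytopes when $k$ and $d$ are fixed. We know of no published lower bound on the exponent of~\eqref{eq:fa} in fixed dimension.

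\subsubsection{Related notions in computational geometry}
Lower bounds of the form $N^{\Omega(d)}$ are known for clustering~\cite{CGKMR}, separation~\cite{GKRW} and norm maximization~\cite{KKW}. From these works we borrow the idea of encoding a discrete choice by a vertex of a polygon placed in a few coordinates of its own. The polytope of Lemma~\ref{lem:fold} is a deformed product of polygons in the sense of Amenta and Ziegler~\cite{AZ}. Its construction by repeated reflection is in the spirit of~\cite{BN,KP}, and we need it in a form in which the digits can be read by affine functions. Certifying coverage by the homology of a complex of intersections, as we do in Proposition~\ref{prop:nerve}, is an idea familiar from the work of de Silva and Ghrist~\cite{dSG}.

\section{Relation between rule systems and finite adaptability}\label{s:rules}

\subsection{The source problem}

An instance of CSP has $n$ variables $X_1,\dots,X_n$ with values in $\{0,\dots,q-1\}$, where $q\ge4$ is even, and a set of \emph{forbidden pairs} $(X_a=s,\ X_{a'}=s')$. We allow $a=a'$, so single values can be forbidden too. The question is whether some assignment contains no forbidden pair. This problem generalizes \textsc{Clique} with solution size $n$, so it is NP-hard, and W[1]-hard with respect to $n$ (see~\cite{Cygan}).

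We use ETH only through the following consequence~\cite{IPZ}: there is a constant $\sigma_0>0$ such that $3$-colourability of $\nu$-vertex graphs cannot be decided in time $O(2^{\sigma_0\nu})$.

\begin{lemma}\label{lem:eth}
Assume ETH and let $C_0\ge3$. If, for some fixed $n$, CSP with $n$ variables reduces to a problem in time $O(q^{C_0})$, then that problem has exponent at least $\sigma_0n/(2C_0)$.
\end{lemma}
\begin{proof}
Take a graph on $\nu$ vertices, where we may assume that $n$ divides $\nu$, and split the vertices into $n$ groups of equal size. Let $X_a$ range over the $q=4^{\nu/n}$ maps from the $a$th group to four colours. Forbid the values that use the fourth colour, and the pairs of values that make an edge monochromatic. This instance is written in time $O(q^3)$. An $O(N^\gamma)$ algorithm with $\gamma\ge1$ for the target problem thus decides $3$-colourability in time $O(q^{C_0\gamma})=O(2^{2C_0\gamma\nu/n})$.
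\end{proof}

\subsection{Rule systems}

Let $k,\delta,p\ge2$ and $\ell\ge0$. A \emph{rule system} with these parameters consists of the following data.
\begin{itemize}
\item Real variables called \emph{registers}, each ranging over a bounded closed rational interval. There are $\ell$ \emph{shared} registers, and each of $k$ \emph{players} has $\delta-1$ \emph{private} ones. Player $i$ \emph{sees} the vector $y_i$ formed by the shared registers and its own private registers.
\item A nonempty polytope $\Lambda\subseteq\RR^{p-2}$, which is a point if $p=2$. When we describe $\Lambda$ with fewer than $p-2$ coordinates, the remaining ones are zero.
\item A list of \emph{rules}. A rule gives every player $i$ a finite list of \emph{tests} $f(y_i;t,\lambda)\ge0$, where $f$ is affine in $y_i$ for fixed $(t,\lambda)$ and affine in $(t,\lambda)$ for fixed $y_i$. A player that we do not mention when describing a rule gets the test $-1\ge0$.
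\end{itemize}
Given values of the registers, a player \emph{accepts} $(t,\lambda)$ if all its tests are satisfied there. The rule \emph{holds} if every $(t,\lambda)\in[0,1]\times\Lambda$ is accepted by at least one player. The system is \emph{satisfiable} if some values of the registers make all rules hold. It is \emph{separable} if no test multiplies a register by $t$ or by a coordinate of~$\lambda$.

\begin{lemma}\label{lem:embed}
From a rule system one can compute in polynomial time an instance of~\eqref{eq:fa}, with the same $k,\ell,\delta,p$, that has a solution if and only if the system is satisfiable. In this instance, $\Omega$ is the product of $\Lambda$ and an explicit polygon, and the constraints bound $x_f$ and $x_s$. A separable system yields an instance with right-hand-side uncertainty.
\end{lemma}
\begin{proof}
For $M\ge2$ let $\Pi_M=\conv\{(a,a^2)\colon a=2,3,\dots,2M+1\}$. For $e\in[M]$ define on $\RR^2$ the affine functions
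\[ h_e(\pi)=\pi_2-(4e+1)\pi_1+2e(2e+1),\qquad t_e(\pi)=\pi_1-2e. \]
We have $h_e(a,a^2)=(a-2e)(a-2e-1)$. So $h_e$ vanishes on one edge of $\Pi_M$, and $t_e$ maps that edge onto $[0,1]$. Moreover,
\begin{equation}\label{eq:h}
h_e\ge\dist(t_e,[0,1])\qquad\text{and}\qquad h_e+h_{e'}\ge2\quad(e\ne e')
\end{equation}
hold at the vertices of $\Pi_M$, hence on all of $\Pi_M$ by convexity.

Rescale every register to range over $[0,1]$, and number the rules from $1$ to $R$. Put $\Omega=\Pi_{R+k}\times\Lambda$ and write $\omega=(\pi,\lambda)$. Write $x_s=(\xi,z)\in\RR^2\times\RR^{\delta-2}$ and $y_i(x)=(x_f,t_i(\xi),z)$. The constraints of the instance are
\begin{align}
&x_f\in[0,1]^\ell,\quad \xi\in\Pi_k,\quad z\in[0,1]^{\delta-2},\label{eq:c0}\\
&h_i(\xi)\le K h_{R+i}(\pi)&&\text{for }i\in[k],\label{eq:c1}\\
&f\bigl(y_i(x);t_e(\pi),\lambda\bigr)+Kh_i(\xi)+Kh_e(\pi)\ge0&&\text{for each test $f$ of player $i$ in rule $e$.}\label{eq:c2}
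\end{align}
Here $K$ is a positive integer that bounds the following quantities for all $\omega\in\Omega$ and all $x$ satisfying~\eqref{eq:c0}: each $h_i(\xi)$, each $|f(y_i(x);t_e(\pi),\lambda)|$, and the absolute value of the coefficient of $t$ in each $f(y_i(x);t,\lambda)$. Since these domains are polytopes, a suitable $K$ can be computed in polynomial time. The constraints have the form required in~\eqref{eq:fa}, with constant left-hand sides if the system is separable.

Suppose that the instance has a solution. For $i\in[k]$, a scenario with $h_{R+i}(\pi)=0$ forces some plan to satisfy~\eqref{eq:c0} and $h_i(\xi)=0$. By~\eqref{eq:h}, no plan does so for two values of $i$. We can therefore number the $k$ plans so that $x_s^i=(\xi^i,z^i)$ satisfies $h_i(\xi^i)=0$. Give the shared registers the values $x_f$, and the private registers of player $i$ the values $(t_i(\xi^i),z^i)$. Given a rule $e$ and a point $(t,\lambda)\in[0,1]\times\Lambda$, choose $\pi$ with $h_e(\pi)=0$ and $t_e(\pi)=t$. Some plan $x_s^i$ is feasible at $(\pi,\lambda)$, and then~\eqref{eq:c2} says that player $i$ accepts $(t,\lambda)$. So all rules hold.

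Conversely, suppose that all rules hold. Define $x_f$ and the plans from the registers by the same correspondence, with $h_i(\xi^i)=0$. Let $(\pi,\lambda)\in\Omega$. By the choice of $K$, a constraint~\eqref{eq:c1} or~\eqref{eq:c2} that involves a function $h_e(\pi)$ of value at least $1$ is satisfied by every plan. By~\eqref{eq:h}, at most one index $e$ has $h_e(\pi)<1$. If there is none, every plan is feasible. If $e=R+i$, then $x_s^i$ is feasible. If $e\le R$, let $t$ be the point of $[0,1]$ nearest to $t_e(\pi)$, and let $i$ be a player that accepts $(t,\lambda)$ in rule $e$. We check that $x_s^i$ is feasible. The constraints coming from a player $i'\ne i$ hold because $h_{i'}(\xi^i)\ge2$. For a test $f$ of player $i$, \eqref{eq:h} gives
\[ f(y_i;t_e(\pi),\lambda)\ \ge\ f(y_i;t,\lambda)-K|t_e(\pi)-t|\ \ge\ -Kh_e(\pi), \]
which is~\eqref{eq:c2}.
\end{proof}

\subsection{Inequalities involving several players}

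A test only involves the registers seen by one player. The next lemma removes this restriction at the cost of a few coordinates.

\begin{lemma}\label{lem:sum}
Let $F(y;\lambda)$ be affine in the registers $y$ and affine in $\lambda$, and let $\Lambda'$ be a polytope. Suppose that each register occurring in $F$ is seen by one of $w\ge2$ given players. Then the condition ``$F(y;\lambda)\ge0$ for all $\lambda\in\Lambda'$'' is expressed by one rule with $\Lambda=\Lambda'\times[0,1]^{w-2}$. If $F$ does not depend on $\lambda$, the rule is separable.
\end{lemma}
\begin{proof}
Write $F=F_1+\dots+F_w$, where $F_i$ only involves $\lambda$ and registers seen by the $i$th given player. Choose $T$ with $|F_i|\le T-1$ on the whole domain. Rescale $t$ and the $w-2$ extra coordinates into variables $\zeta_1,\dots,\zeta_{w-1}\in[-T,T]$. The $i$th player tests $F_i\ge\zeta_i$ for $i<w$, and the last one tests $F_w\ge-\sum_i\zeta_i$. If nobody accepts some point, adding the $w$ reversed inequalities gives $F<0$. Conversely, if $F(y;\lambda)<0$, then nobody accepts $\lambda$ together with $\zeta_i=F_i(y;\lambda)+\eps$, for small $\eps>0$.
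\end{proof}

In the next two sections, ``reduces'' means that an equivalent instance is computed in time polynomial in $q+k+\ell+\delta+p$, with a degree that is an absolute constant. Each reduction constructs a rule system and then applies Lemma~\ref{lem:embed}.

\section{Lower bounds with right-hand-side uncertainty}\label{s:rhs}

\subsection{One variable in two registers}

Group the players into couples $\{1,2\},\{3,4\},\dots$ The private registers of a couple form $\delta-1$ \emph{slots} $(u,v)$, where the first player sees $u$ and the second sees $v$. The shared registers form $\lfloor\ell/2\rfloor$ further slots, which we attach to the first couple. The number of slots is
\[ W=\lfloor k/2\rfloor(\delta-1)+\lfloor\ell/2\rfloor\ \ge\ D/7. \]
For the inequality, note that the first term is at least $1$ and at least $k\delta/6$, and that $1+2\lfloor\ell/2\rfloor\ge\ell$.

\begin{proposition}\label{prop:A}
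For $k,\delta,p\ge2$, CSP with at most $W$ variables reduces to Problem~\eqref{eq:fa} with right-hand-side uncertainty and with $\Omega$ a polygon.
\end{proposition}
\begin{proof}
Let $\Lambda$ be a point. In every slot, let $u\in[0,q-1]$ and $v\in[0,(q-1)^2]$. For each $s\in\{0,\dots,q-1\}$ impose
\[ v\ge s^2+(2s+1)(u-s)\qquad\text{and}\qquad\bigl(u\ge s+1\ \text{ or }\ v\le s^2\bigr). \]
The first condition is a rule by Lemma~\ref{lem:sum} with $w=2$. The second is a rule with one test for each player of the couple. All points $(j,j^2)$ with $j\in\{0,\dots,q-1\}$ satisfy these conditions. Conversely, the two conditions for $s=\lfloor u\rfloor$ force $(u,v)=(s,s^2)$. We let the $a$th slot $(u_a,v_a)$ represent the value $X_a=u_a$.

Consider a forbidden pair $(X_a=s,\ X_{a'}=s')$. If the two slots belong to the same couple, use Lemma~\ref{lem:sum} to impose
\[ (v_a-2su_a+s^2)+(v_{a'}-2s'u_{a'}+s'^2)\ge1, \]
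which says that $(u_a-s)^2+(u_{a'}-s')^2\ge1$. Otherwise four distinct players are involved, and we impose the rule
\[ u_a\ge s+1\quad\text{or}\quad v_a\le s^2-1\quad\text{or}\quad u_{a'}\ge s'+1\quad\text{or}\quad v_{a'}\le s'^2-1. \]
In both cases exactly the forbidden pair is excluded. The system is separable.
\end{proof}

\subsection{Reading digits with the help of other players}

When $k$ and $p$ are both large, a register can hold many variables. The idea is to let spare players accept everything except tiny neighbourhoods of a finite set of points, which turns $\lambda$ into a discrete variable.

\begin{proposition}\label{prop:B}
Let $k,p\ge8$, $\delta\ge2$ and $r=\min\bigl(\lfloor(k-4)/2\rfloor,\lfloor(p-2)/6\rfloor\bigr)$. Then CSP with at most $r\bigl(\lfloor k/4\rfloor(\delta-1)+\ell\bigr)$ variables reduces to Problem~\eqref{eq:fa} with right-hand-side uncertainty. The reduction can output both the vertices of $\Omega$ and inequalities describing it.
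\end{proposition}
\begin{proof}
\emph{Registers.} Group the players into $\lfloor k/4\rfloor$ quadruples. The private registers of a quadruple form $\delta-1$ \emph{cells}, each with one register from every member. We force the four registers of a cell to be equal, using Lemma~\ref{lem:sum} with $w=2$. Each shared register is also a cell, attached to the first quadruple. A cell thus has a value $u\in[0,q^r-1]$ that all members of its quadruple see. It represents $r$ variables of the CSP, namely the base-$q$ digits of the integer nearest to $u$ (with ties broken downwards).

\emph{The polytope.} Write the points of $\RR^{6r}$ in $2r$ blocks $(\mu_j,\sigma_j,\tau_j)$. Let $\Lambda$ be the convex hull of the origin and of the $2rq$ points that equal $2r\cdot(1,s,s^2)$ in one block, for some $s\in\{0,\dots,q-1\}$, and zero in the others. It is described by $\sum_j\mu_j\le2r$ and by $q$ inequalities per block, which place that block in a cone over a $q$-gon. So $\Lambda$ has $2rq+1$ vertices and as many inequalities, and both descriptions of $\Omega$ have polynomial size. Put
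\[ \kappa_{j,s}=\tau_j-2s\sigma_j+s^2\mu_j,\qquad \alpha=\sum_{j=1}^rq^{j-1}\sigma_j,\qquad\alpha'=\sum_{j=1}^rq^{j-1}\sigma_{r+j}. \]
The inequality $|\sigma_j-s\mu_j|\le\kappa_{j,s}$ holds at the vertices of $\Lambda$, hence on $\Lambda$.

\emph{Rules.} A forbidden pair prescribes one digit of a cell $u$ and one digit of a cell $u'$. Number the digit positions of $u$ from $1$ to $r$ and those of $u'$ from $r+1$ to $2r$, least significant first. For the two prescribed positions $j$, let $S_j$ contain only the prescribed digit. For the others let $S_j=\{0,\dots,q-1\}$. The first two members of the quadruple of $u$, and the last two members of the quadruple of $u'$, are four distinct players. They receive one test each:
\[ u\le\alpha-\tfrac23,\qquad u\ge\alpha+\tfrac23,\qquad u'\le\alpha'-\tfrac23,\qquad u'\ge\alpha'+\tfrac23. \]
Since $k\ge2r+4$, we can pick $2r$ other players as \emph{helpers}. With $\eps=1/(8rq^{r+1})$, the $j$th helper receives the tests
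\[ \kappa_{j,s}+1-\mu_j\ge\eps\qquad(s\in S_j). \]
The system is separable.

\emph{Correctness.} Suppose that the digits $s_1,\dots,s_{2r}$ represented by $u$ and $u'$ contain the forbidden pair. The point with blocks $(1,s_j,s_j^2)$ is an average of $2r$ vertices of $\Lambda$. No helper accepts it. The other four players do not accept it either, because $|u-\alpha|\le\frac12$ and $|u'-\alpha'|\le\frac12$ there. So the rule fails. It follows that a satisfiable system comes from a satisfiable CSP.

Conversely, encode a solution of the CSP by integer values of the cells, and suppose that nobody accepts some $\lambda\in\Lambda$ in the rule above. For each $j$ there is then $s_j\in S_j$ with $\kappa_{j,s_j}+1-\mu_j<\eps$. As $\kappa_{j,s_j}\ge0$, every $\mu_j$ exceeds $1-\eps$. As $\sum_j\mu_j\le2r$, every $\mu_j$ is less than $1+(2r-1)\eps$. Hence $\kappa_{j,s_j}<2r\eps$ and
\[ |\sigma_j-s_j|\le\kappa_{j,s_j}+s_j|\mu_j-1|<2rq\eps. \]
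Therefore $\alpha$ is within $\frac14$ of the integer $\sum_{j\le r}q^{j-1}s_j$. Since $|u-\alpha|<\frac23$ and $u$ is an integer, $u$ has the digits $s_1,\dots,s_r$. Likewise $u'$ has the digits $s_{r+1},\dots,s_{2r}$. The assignment thus contains the forbidden pair, a contradiction.
\end{proof}

\section{Lower bounds with left-hand-side uncertainty}\label{s:lhs}

For $k=2$ there are no spare players. We now obtain the discreteness of $\lambda$ from the vertices of $\Lambda$ instead. A condition that is affine in $\lambda$ holds on $\Lambda$ as soon as it holds at the vertices, and there can be many more vertices than facets.

\subsection{A folded polytope}

\begin{lemma}\label{lem:fold}
Let $q\ge4$ be even and $r\ge1$. In time polynomial in $q$ and $r$ one can compute $rq$ inequalities defining a polytope $\Lambda_r\subseteq\RR^{2r}$, and affine functions $\alpha$, $\beta$ and $\eta_{j,s}$ for $j\in[r]$ and $0\le s<q$, with the following properties. The polytope $\Lambda_r$ is the convex hull of points $\lambda(\mathbf s)$ indexed by $\mathbf s\in\{0,\dots,q-1\}^r$, and
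\begin{itemize}
\item[(i)] $\mathbf s\mapsto\alpha(\lambda(\mathbf s))$ is a bijection onto the odd integers in $(0,2q^r)$, and $\beta=\alpha^2$ at every $\lambda(\mathbf s)$;
\item[(ii)] $\eta_{j,s}(\lambda(\mathbf s))$ is $0$ if $s_j=s$, and is at least $1$ otherwise.
\end{itemize}
\end{lemma}
\begin{proof}
We use coordinates $(\alpha_1,\beta_1,\dots,\alpha_r,\beta_r)$ and construct $\Lambda_j\subseteq\RR^{2j}$ by induction, so that (i) holds with $j$, $\alpha_j$, $\beta_j$ in place of $r$, $\alpha$, $\beta$. We start with a point $\Lambda_0$ and the constants $\alpha_0=\beta_0=1$.

Let $j\ge1$ and $L=2q^{j-1}$. For $0\le s<q$ define an affine map $T_s\colon\RR^2\to\RR^2$ by
\[ T_s(a,b)=\begin{cases}(c+a,\ c^2+2ca+b)\quad\text{with }c=sL,&\text{if $s$ is even,}\\ (c-a,\ c^2-2ca+b)\quad\text{with }c=(s+1)L,&\text{if $s$ is odd,}\end{cases} \]
and write $T_s(a,b)=(a_s,b_s)$. Then $b_s-a_s^2=b-a^2$, so the $q$ points $T_s(a,b)$ lie on a vertical translate of the standard parabola. If $0<a<L$, then $sL<a_s<(s+1)L$. In that case the points are, in order, the vertices of a convex $q$-gon $G(a,b)$.

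The slope of a chord of the parabola is the sum of the abscissas of its endpoints. Here $a_{s-1}+a_s=2sL$ for $1\le s<q$, and $a_0+a_{q-1}=qL$ because $q$ is even. So the slopes of the edges do not depend on $(a,b)$, and $G(a,b)$ is the set of points $(\alpha_j,\beta_j)$ with
\begin{equation}\label{eq:fibre}
\beta_j-b_s\ge2sL(\alpha_j-a_s)\quad(1\le s<q),\qquad\beta_j-b_0\le qL(\alpha_j-a_0).
\end{equation}
These inequalities are linear in $(a,b,\alpha_j,\beta_j)$ jointly, and their coefficients are integers with $O(j\log q)$ bits. Define $\Lambda_j$ by the inequalities of $\Lambda_{j-1}$ together with~\eqref{eq:fibre} for $(a,b)=(\alpha_{j-1},\beta_{j-1})$.

By induction $0<\alpha_{j-1}<L$ on $\Lambda_{j-1}$, so the fibre of $\Lambda_j$ over each point of $\Lambda_{j-1}$ is $G(\alpha_{j-1},\beta_{j-1})$. Hence $\Lambda_j$ is the convex hull of the images of $\Lambda_{j-1}$ under the $q$ affine maps $\lambda\mapsto(\lambda,T_s(\alpha_{j-1},\beta_{j-1}))$. We let $\lambda(s_1,\dots,s_j)$ be the image of $\lambda(s_1,\dots,s_{j-1})$ under the map of index $s_j$. These points have convex hull $\Lambda_j$ and satisfy $\beta_j=\alpha_j^2$. Since $L$ is even, $a\mapsto a_s$ maps the odd integers of $(0,L)$ bijectively onto those of $(sL,(s+1)L)$. This completes the induction, and (i) holds with $\alpha=\alpha_r$ and $\beta=\beta_r$.

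Finally, let $\eta_{j,s}$ be the sum of the slacks of the two inequalities~\eqref{eq:fibre} of level $j$ whose edges meet at the vertex of index $s$. At a point $\lambda(\mathbf s)$ all coordinates are integers, so these slacks are nonnegative integers. Both vanish exactly when $s_j=s$. This proves~(ii).
\end{proof}

\subsection{Many variables in two registers}

\begin{proposition}\label{prop:C}
Let $k,\delta\ge2$, $p\ge8$ and $r=\lfloor p/4\rfloor-1$. Then CSP with at most $rW$ variables reduces to Problem~\eqref{eq:fa}.
\end{proposition}
\begin{proof}
Take $\Lambda=\Lambda_r\times\Lambda_r\times[0,1]^2$, which has $4r+2\le p-2$ coordinates. Let $Q=2q^r-1$. We use the $W$ slots of Section~\ref{s:rhs}, now with $u\in[1,Q]$ and $v\in[0,1]$.

\emph{Forcing integrality.} Every slot gets two rules. In the first, the player that sees $u$ tests $tu\le1$, and its partner tests $v\le t$. A value $t$ is accepted by nobody exactly when $1/u<t<v$. So this rule says that
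\begin{equation}\label{eq:hyp}
uv\le1.
\end{equation}
The second rule, obtained from Lemma~\ref{lem:sum}, says that $u-2\alpha-2+(\beta+2\alpha)v\ge0$ on all of $\Lambda_r$. By Lemma~\ref{lem:fold}(i), this is equivalent to
\begin{equation}\label{eq:chord}
u-2a-2+a(a+2)v\ge0\qquad\text{for all odd }a\in[1,Q].
\end{equation}
We claim that \eqref{eq:hyp} and~\eqref{eq:chord} hold together if and only if $u$ is an odd integer and $v=1/u$. For $v=1/u$ the left side of~\eqref{eq:chord} equals $(u-a)(u-a-2)/u$, which is nonnegative when $u$ is odd. Conversely, assume both conditions and let $a$ be the largest odd integer not exceeding $u$. As $v\le1/u$, we get $(u-a)(u-a-2)\ge0$, so $u=a$. Then~\eqref{eq:chord} gives $v\ge1/a$, and the claim follows.

Each slot therefore selects the unique vector $\mathbf s$ with $\alpha(\lambda(\mathbf s))=u$, and every $\mathbf s$ can be selected. The $r$ entries of $\mathbf s$ represent $r$ variables of the CSP.

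\emph{Excluding a forbidden pair.} Suppose that the pair prescribes the value $s$ for entry $j$ of the slot $(u,v)$, and the value $s'$ for entry $j'$ of the slot $(u',v')$. The two slots may coincide. Define
\[ \Delta(u,v;\lambda)=Q\bigl(u-2\alpha(\lambda)+\beta(\lambda)v\bigr). \]
At most four players are involved, so Lemma~\ref{lem:sum} provides a rule stating that
\begin{equation}\label{eq:pair}
\Delta(u,v;\lambda)+\eta_{j,s}(\lambda)+\Delta(u',v';\lambda')+\eta_{j',s'}(\lambda')\ge1\qquad\text{for all }\lambda,\lambda'\in\Lambda_r.
\end{equation}
The left side is affine in $(\lambda,\lambda')$, so it suffices to consider $\lambda=\lambda(\mathbf s)$ and $\lambda'=\lambda(\mathbf s')$. If $u$ is odd and $v=1/u$, then $\Delta(u,v;\lambda)=Q(u-\alpha(\lambda))^2/u$ at such a point. This is $0$ if the slot selects $\mathbf s$, and is at least $1$ otherwise. By Lemma~\ref{lem:fold}(ii), each of the four terms in~\eqref{eq:pair} is thus either $0$ or at least $1$. They all vanish exactly when the slots select $\mathbf s$ and $\mathbf s'$ and we have $s_j=s$ and $s'_{j'}=s'$. So~\eqref{eq:pair} fails if and only if the represented assignment contains the forbidden pair.
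\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:w1}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $k,\ell,\delta,p$. If $p\le7$, Proposition~\ref{prop:A} handles $n=W\ge Dp/49$ variables. If $p\ge8$, then $\lfloor p/4\rfloor-1\ge p/11$, and Proposition~\ref{prop:C} handles $n=rW\ge Dp/77$ variables. Both reductions run in time $O(q^{C_0})$ for an absolute constant $C_0\ge3$. By Lemma~\ref{lem:eth}, the exponent is at least $\sigma_0Dp/(154C_0)$. The instances are bounded by Lemma~\ref{lem:embed}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:w1}]
Let $\ell=0$ and consider CSP with $n$ variables. Proposition~\ref{prop:A} reduces it to the hitting problem with $(k,d,p)=(2n,2,2)$, and also with $(k,d,p)=(2,n+1,2)$. Proposition~\ref{prop:C} reduces it to the hitting problem with $(k,d,p)=(2,2,4n+4)$. These reductions take time polynomial in $n$ and $q$.
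\end{proof}

\section{Polynomial complexity bounds for restricted inputs}\label{s:upper}

Write $z=(x_f,x_s^1,\dots,x_s^k)\in\RR^D$. For $\mathbf j\in[m]^k$, let $U_{\mathbf j}$ be the set of those $z$ for which some $\omega\in\Omega$ makes $(x_f,x_s^i)$ violate row $j_i$, simultaneously for all $i\in[k]$. The set of solutions of~\eqref{eq:fa} is the complement of $\bigcup_{\mathbf j}U_{\mathbf j}$.

\subsection{Right-hand-side uncertainty}

\begin{proposition}\label{prop:nerve}
With right-hand-side uncertainty, Problem~\eqref{eq:fa} can be solved in time $(m^k+2D)^{O(D)}N^{O(1)}$. The constants are absolute, and $p$ may be part of the input.
\end{proposition}
\begin{proof}
Each $U_{\mathbf j}$ is the projection of a set defined by strict and weak linear inequalities in $(z,\omega)$, so it is convex. It is also open, being a union over $\omega$ of open sets.

We first bound the solutions. If $U_{\mathbf j}$ is nonempty, it is the interior of the projection of the polyhedron obtained by making all these inequalities weak. Facet complexity and vertex complexity of rational polyhedra are polynomially related~\cite[Theorem~10.2]{Sch}. So this projection is defined by inequalities that each have size polynomial in $N+D$. The solution set is consequently a finite union of polyhedra defined by such inequalities, and each nonempty one contains a point of polynomial size. We can thus choose $\rho=2^{(N+D)^{O(1)}}$ so that a solution exists if and only if the set $F$ of solutions in $[-\rho,\rho]^D$ is nonempty.

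Add the $2D$ open halfspaces $\pm z_a>\rho$ to the sets $U_{\mathbf j}$. We obtain $M=m^k+2D$ open convex sets with union $\RR^D\setminus F$. By the nerve theorem~\cite[Corollary~4G.3]{Hat}, this union is homotopy equivalent to the nerve of the family. The set $F$ is a finite union of polytopes, so Alexander duality~\cite[Corollary~3.45]{Hat} applies to $F\cup\{\infty\}$ in the $D$-sphere. It shows that the dimension of $\widetilde H_{D-1}(\RR^D\setminus F;\mathbb Z_2)$ is the number of connected components of $F$.

It remains to compute the $(D-1)$st homology of the nerve, which only depends on the simplices with at most $D+1$ vertices. Whether $D+1$ or fewer of our sets intersect is decided by one linear program, with a separate copy of $\omega$ for each set. So $M^{O(D)}$ linear programs and Gaussian elimination over $\mathbb Z_2$ suffice.
\end{proof}

\subsection{Domains given by their vertices}

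\begin{proposition}\label{prop:vertices}
If $\Omega$ is a polytope given by its vertices, Problem~\eqref{eq:fa} has exponent $O(D\min(k,p))$.
\end{proposition}
\begin{proof}
Let $\theta=\min(k,p)+1$. For fixed $z$ and $\mathbf j$, the amounts by which the $k$ plans violate their rows $j_1,\dots,j_k$ define an affine map $\Omega\to\RR^k$. Its image has dimension less than $\theta$. By Carath\'eodory's theorem, $z\in U_{\mathbf j}$ if and only if this is witnessed by a convex combination of some $\theta$ vertices of $\Omega$. Fix these vertices, and apply Helly's theorem in the $(\theta-1)$-dimensional simplex of weights. A witness exists if and only if the following holds for every $I\subseteq[k]$ with $|I|\le\theta$: some choice of weights makes $(x_f,x_s^i)$ violate row $j_i$ for all $i\in I$.

This last statement depends only on $\theta$ vertices, on $I$ and on $(j_i)_{i\in I}$, so there are $O(N^{2\theta})$ such statements. Each is a first-order formula in $z$ whose number of variables, number of polynomials and degree are bounded in terms of $k,\ell,\delta,p$. Quantifier elimination~\cite[Theorem~14.16]{BPR} turns it into a condition on the signs of $O(1)$ polynomials in $z$, of bounded degree and with coefficients of $O(N)$ bits.

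Whether $z$ is a solution thus depends only on the signs of $O(N^{2\theta})$ polynomials of bounded degree in $D$ variables, and can be read from these signs in time $N^{O(\theta+k)}$. The realizable sign vectors of $S$ such polynomials can be listed with $O(S^{D+1})$ arithmetic operations on integers of $O(N)$ bits~\cite[Theorem~13.22]{BPR}. Since $k\le D$, the total time is $N^{O(\theta D)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:restricted}}

If $\Omega$ is given by its vertices, the upper bound is Proposition~\ref{prop:vertices}. If $\Omega$ is given by inequalities and the uncertainty is on the right-hand side, we combine the bound $O(Dk)$ of Proposition~\ref{prop:nerve} with the general bound $O(Dp)$.

For the lower bound, suppose first that $\min(k,p)\le7$. Proposition~\ref{prop:A} then handles $W\ge D\min(k,p)/49$ variables. Otherwise, in Proposition~\ref{prop:B} we have $r\ge\min(k,p)/13$ and $\lfloor k/4\rfloor(\delta-1)+\ell\ge D/14$, so it handles at least $D\min(k,p)/182$ variables. Both reductions produce right-hand-side uncertainty and can output either description of $\Omega$. Lemma~\ref{lem:eth} therefore applies in all three cases.\qed

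\section{Concluding remarks}

\begin{enumerate}
\item Our construction also gives an unconditional statement. Fix $k,\delta\ge2$, $p\ge8$ and $\ell$, and apply Proposition~\ref{prop:C} with no forbidden pair. The instance has $m=O(1)$ rows, and $\Omega$ has $O(q)$ facets. The registers depend continuously on the solution, and each register $u$ is an odd integer. Hence the solution set has at least $q^{rW}\ge q^{Dp/77}$ connected components. With right-hand-side uncertainty, counting the $(D-1)$-simplices of the nerve in Proposition~\ref{prop:nerve} shows that there are at most $(m^k+2D)^D$ components, whatever $\Omega$ is.

\item The assumptions $k\ge2$ and $p\ge2$ cannot be dropped from Theorem~\ref{thm:main}. For $k=1$ the problem is a robust linear program, which is solvable in polynomial time in any dimension~\cite{BEN}. For $p=1$ and $\ell=0$, the exponent for families of polytopes is bounded by an absolute constant~\cite[Theorem~2]{CGW}. We make no claim about $\delta=1$, or about $p=1$ with a first stage.

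\item The constants in our upper and lower bounds are far apart, and we have not tried to optimize them. Also, Proposition~\ref{prop:C} uses integers with $\Theta(p\log q)$ bits. It therefore leaves open whether hitting an affine family of polygons by two points is NP-hard in the strong sense.
\end{enumerate}

\end{document}
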